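# Transfer Component Analysis with $n^{1/19}$ Work per Data Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer component analysis (TCA) extracts features shared by a source and a target sample from the top eigenvectors of a modified kernel matrix. Feng, Wang, Li, Qiu and Liao showed that $O(n\log n)$ random Fourier features per data point reproduce the features of regularized TCA. The total cost covered by that guarantee is quadratic in the number $n$ of data. We obtain the same accuracy, under weaker assumptions and in any dimension $p$, in time $\tilde O(p\,n^{1+1/19})$. The method uses logarithmically many Fourier features and hashes them to decide which kernel entries to evaluate. Its analysis exploits the fact that the norm of the kernel matrix limits how tightly the data can cluster. The same method lowers the exponent of $n$ for approximating the top eigenvalue of a Gaussian kernel matrix, with a witnessing vector, from $1.173$ to $20/19<1.053$.

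## 1 Introduction

Domain adaptation seeks a representation in which a classifier trained on labelled source data also works on unlabelled target data. TCA [3] finds one by solving an eigenvalue problem built from an $n\times n$ kernel matrix $\mathbf K$. For large samples, even forming $\mathbf K$ is expensive.

Feng et al. [1] proposed RF-TCA, which replaces $\mathbf K$ by the Gram matrix $\mathbf\Sigma^{\mathsf T}\mathbf\Sigma$ of $N$ random Fourier features. Their Theorem 2 assumes an eigen-gap and that the spectrum of $\mathbf K$ lies in a fixed interval $[c_{\mathbf K},C_{\mathbf K}]$. It concludes that $N=O(n\log n)$ features recover the regularized TCA features in Frobenius norm. A later version [2] states the bound $N=O(\dim(\mathbf K)\log n/\varepsilon^2)$ for error $\varepsilon$, where $\dim(\mathbf K)=n/\|\mathbf K\|$.

Under the assumptions of [1], both bounds require $\mathbf\Sigma$ to have order $n^2\log n$ entries. Sharper concentration inequalities cannot make this subquadratic, because $\|\mathbf\Sigma^{\mathsf T}\mathbf\Sigma-\mathbf K\|\ge c_{\mathbf K}$ whenever $2N<n$. We therefore use the Fourier features to build a sparse estimator of $\mathbf K$ in place of a low-rank one.

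The contributions are the following.

1. In Section 3 we analyze Gaussian filters that are allowed to miss most of the relevant pairs, and bound the correlation between two misses.
2. In Section 4 we build from them an unbiased estimator of $\mathbf K$ whose error on any fixed vector is small relative to $\|\mathbf K\|$ (Theorem 1).
3. In Section 5 we deduce the main result, Theorem 2. It reduces the work per data point from order $\dim(\mathbf K)$ to $\dim(\mathbf K)^{1/19}$, up to logarithms. The dependence on the failure probability is polylogarithmic, and no bound on $\lambda_{\min}(\mathbf K)$ is needed. The theorem has a gap-free form and extends to vanilla TCA and kernel PCA.

**Notations.** Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean or spectral norm, $|\mathbf v|$ is the entrywise absolute value, and $x_+=\max(x,0)$. The notation $\tilde O$ hides absolute constants and fixed powers of logarithms of the parameters. Real arithmetic, elementary functions, and Gaussian or uniform draws have unit cost. We write $C$ for absolute constants and $C_\eta$ for constants depending only on $\eta$.

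## 2 Related works and preliminaries

**Random features for spectral methods.** Random Fourier features [4] were applied to kernel PCA in [13, 14] and to TCA in [1, 2]. We use them only to place the data on a sphere while approximately preserving short distances. This is a known device; see [12, 17].

**Kernel matrices and density estimation.** Charikar and Siminelakis [5] estimated kernel sums by reweighting hash collisions. Charikar et al. [6] added distance levels, subsampling and data-dependent hashing, and reached the exponent $0.173$ for the Gaussian kernel. This gives non-negative matrix-vector products and the top eigenvalue, with a witnessing vector, in time $p\,n^{1.173+o(1)}$ at fixed accuracy [7, 8]. These are the best published bounds we know. For asymmetric kernel matrices of total mass $O(n)$, [9] multiplies signed vectors with absolute error in time $\tilde O(p\,n^{1.89})$. We also recall a manuscript [16] that uses asymmetric hashing to obtain faster density queries at the price of much more space.

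**Locality-sensitive filters.** Asymmetric Gaussian filters come from [11, 12]. Removing dense caps and recentering comes from [10]. We take the distance levels and the counting of far pairs from [6]. What we add is a variance bound through the spectral norm, a reduction to bounded column sums, and the trade-off between parameters that these permit.

### 2.1 Transfer component analysis

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$, $K_{ij}=\exp(-\|\mathbf x_i-\mathbf x_j\|^2/2\sigma^2)$ and $\mathbf H=\mathbf I-\mathbf 1\mathbf 1^{\mathsf T}/n$. Let $\mathbf y$ equal $1/n_S$ on the $n_S$ source points and $-1/n_T$ on the $n_T$ target points. For $\gamma>0$ put

$$\mathbf A=\mathbf H\Big(\mathbf K-\frac{\mathbf K\mathbf y\mathbf y^{\mathsf T}\mathbf K}{\gamma+\mathbf y^{\mathsf T}\mathbf K\mathbf y}\Big)\mathbf H,\qquad 0\preceq\mathbf A\preceq\|\mathbf K\|\mathbf I. \tag{1}$$

Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$ and its unit eigenvectors by $\mathbf u_1,\mathbf u_2,\dots$. By [1, (14)–(15)], the features of regularized TCA (R-TCA) are $\mathbf{HKW}=[\mathbf u_1,\dots,\mathbf u_m]$, up to column signs. We omit the overall factor $1/\gamma$, as do Corollary 1 and the proof of Theorem 2 in [1].

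### 2.2 Random features maps

Fix $D\ge2$ and $\eta\in(0,1/10)$, and let $M=2/\eta$. For a family of $O(n)$ points, write $K_{ij}=D^{-\ell_{ij}}$. Let $\mathbf\Omega$ have $N$ rows and independent $\mathcal N(0,1/(\sigma^2M\log D))$ entries. Define

$$\boldsymbol\psi_i=\sqrt{M/N}\begin{bmatrix}\cos(\mathbf\Omega\mathbf x_i)\\ \sin(\mathbf\Omega\mathbf x_i)\end{bmatrix},\qquad d_{ij}=\tfrac12\|\boldsymbol\psi_i-\boldsymbol\psi_j\|^2+\eta .$$

Then $\|\boldsymbol\psi_i\|^2=M$, and $\mathbb E d_{ij}-\eta=M(1-e^{-\ell_{ij}/M})$ lies between $\min(\ell_{ij},2)-\eta$ and $\ell_{ij}$. By Hoeffding's inequality, $N=C_\eta\log(n/\delta)$ features ensure, with probability at least $1-\delta$, that

$$\min(\ell_{ij},2)-\eta\le d_{ij}\le\ell_{ij}+2\eta\quad\text{for all }i,j. \tag{2}$$

## 3 A few facts about Gaussian filters

We consider a set of row points and a set of column points. A row and a column count as distinct even if they coincide in space. Let $\xi\le\eta/4$ be a small constant with $1/\xi$ an integer. For $a\in\{\xi,2\xi,\dots,1\}$, a pair $(i,j)$ has *level* $a$ if $a-\xi<d_{ij}\le a$. Fix a level, and set

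$$c=0.0525<1/19,\qquad u=\sqrt{a+c}.$$

Given radii $R_1,R_2>0$, define $b$ by $2a=R_1^2+R_2^2-2bR_1R_2$. Call the radii *admissible* if $R_1^2,R_2^2\le 9M+1$ and

$$\begin{bmatrix}R_1^2&bR_1R_2\\ bR_1R_2&R_2^2\end{bmatrix}\succeq\frac\eta2\,\mathbf I .$$

For admissible radii, put $\bar b=\sqrt{1-b^2}$, $G=\bar b^2R_1R_2$ and $h=\bar b^2R_2^2$, and write $h=a(1+z)$. The identity $2a=(R_1-bR_2)^2+h$ and its symmetric counterpart give $z\in(-1,1]$ and

$$G\le\sqrt{2ah},\qquad G\le a\hat g,\quad\text{where }\hat g=b(1+z)+\bar b\sqrt{1-z^2}\le1+b. \tag{3}$$

The filter parameters are

$$v=\min\Big\{\frac G{2u},\ \sqrt{c\Big(1+\frac1{2z}\Big)}\Big\},\qquad \alpha=\frac{u+bv}{\bar b},\qquad\beta=\frac{v+bu}{\bar b},$$

where the second term of the minimum is omitted if $z\le0$. We also use the two slopes

$$\tau=\frac{2uv}G\le1,\qquad \chi=\tau+\frac{2\sqrt c\,u\bar b}G .$$

By (3), $v^2\le h/2\le u^2$. Admissibility bounds $\bar b$ from below, so $\alpha^2,\beta^2\le C_1$ for some $C_1\ge3$ depending only on $\eta$.

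Now fix a center $\mathbf o$ and write $\boldsymbol\phi_i=\boldsymbol\psi_i-\mathbf o$. A *block* is a set of rows and columns for which the numbers $w_i=R_1^2-\|\boldsymbol\phi_i\|^2$ (rows) and $w_j=R_2^2-\|\boldsymbol\phi_j\|^2$ (columns) lie in $[\eta,\eta+\xi)$. Within a block,

$$0\le bR_1R_2+a-d_{ij}-\langle\boldsymbol\phi_i,\boldsymbol\phi_j\rangle<\xi,\qquad 0\le R_2^2-d_{jj'}-\langle\boldsymbol\phi_j,\boldsymbol\phi_{j'}\rangle<\xi. \tag{4}$$

Given $D_1>1$, *filtering* a block creates $F=\lceil D_1^{\alpha^2+c}\rceil$ independent buckets. Each bucket draws $\mathbf g\sim\mathcal N(0,\mathbf I)$ and accepts each point $k$ independently with probability

$$\sqrt{\eta/w_k}\,\exp\Big(-\big(\langle\mathbf g,\boldsymbol\phi_k\rangle-t_k\sqrt{2\log D_1}\big)^2/(2w_k)\Big).$$

Here $t_k=R_1\alpha$ for rows and $t_k=R_2\beta$ for columns. The bucket then retains each accepted column independently with probability $D_1^{v^2-u^2}$. Let $\mu_i,\mu_j,\mu_{ij},\mu_{ijj'}$ be the expected numbers of buckets containing the indicated points.

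**Lemma 1 (Collisions).** *If $\xi$ is small enough in terms of $\eta$, the following hold after multiplying each right-hand side by $C_\eta D_1^{3\eta}$.*

- *(a) $\mu_i,\mu_j\le D_1^{c}$.*
- *(b) $\mu_{ij}\le D_1^{-a-\max(\tau e,\ \chi e-c)}$, where $e=d_{ij}-a$.*
- *(c) If $|\langle\boldsymbol\phi_i,\boldsymbol\phi_j\rangle|\le\xi$, then $\mu_{ij}\le D_1^{c-\alpha^2}$.*
- *(d) If $(i,j)$ has level $a$, then $1/\mu_{ij}\le D_1^a$. If $(i,j')$ also has level $a$ and $j'\ne j$, then $\mu_{ijj'}/(\mu_{ij}\mu_{ij'})\le D_1^{(a-d_{jj'})_+}$.*

*Proof.* For $k\le3$ distinct points, let $\mathbf\Gamma\succeq\eta\mathbf I$ be the Gram matrix of their vectors $\boldsymbol\phi$ plus the diagonal matrix of their numbers $w$. By Gaussian convolution, a bucket accepts all of them with probability

$$\eta^{k/2}(\det\mathbf\Gamma)^{-1/2}D_1^{-\mathbf t^{\mathsf T}\mathbf\Gamma^{-1}\mathbf t}. \tag{5}$$

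The prefactor lies in $[1/C_\eta,1]$. Changing each off-diagonal entry of $\mathbf\Gamma$ by at most $\xi$ keeps it above $\eta\mathbf I/2$ and changes $\mathbf t^{\mathsf T}\mathbf\Gamma^{-1}\mathbf t$ by at most $8\xi\|\mathbf t\|^2/\eta^2$. Choose $\xi$ so that this is at most $\eta$.

The exponent $\mathbf t^{\mathsf T}\mathbf\Gamma^{-1}\mathbf t$ is $\alpha^2$ for one row and $\beta^2$ for one column. For a pair with $\rho=\langle\boldsymbol\phi_i,\boldsymbol\phi_j\rangle/(R_1R_2)$, it is

$$I(\rho)=\max_{x,y}\{2x\alpha+2y\beta-x^2-y^2-2\rho xy\}.$$

We have $I(0)=\alpha^2+\beta^2$ and $I(b)=\alpha^2+v^2=\beta^2+u^2$. These identities give (a) and (c). They also show that $\mu_{ij}$ is within a factor $C_\eta$ of $D_1^{-a-I(\rho)+I(b)}$, which with (4) gives the first claim in (d).

For (b), put $e'=(b-\rho)R_1R_2$, so that $e'\ge e$ by (4). The maximizer for $I(b)$ is $(u/\bar b,v/\bar b)$. Increasing its second coordinate by $(b-\rho)u/\bar b$ shows that

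$$I(\rho)-I(b)\ge\tau e'+(u\bar be'/G)^2 .$$

Now use $x^2\ge\max(0,2\sqrt c\,x-c)$ and $\tau,\chi\ge0$.

For the triple in (d), use (4) to replace the off-diagonal entries of $\mathbf\Gamma$ by $bR_1R_2$, $bR_1R_2$ and $R_2^2-d_{jj'}$. Given the row coordinate, the two column coordinates then have variance $h$ and correlation $r=1-d_{jj'}/h$. The exponent of the triple is therefore $\alpha^2+2v^2/(1+r)$. The ratio in (d) is at most $C_\eta D_1^{3\eta+f(d_{jj'})-c}$, where

$$f(d_{jj'})=\frac{2v^2r_+}{1+r_+}.$$

The function $f$ is non-increasing, and it is $1$-Lipschitz because $2v^2\le h$. Also $f(a)=2v^2z_+/(1+2z_+)\le c$ by the choice of $v$. Hence $f(d_{jj'})-c\le(a-d_{jj'})_+$. ∎

**Lemma 2 (Trade-off).** *For admissible radii with $b\ge0$, we have $\chi+\frac23\alpha^2\ge\frac53$.*

The proof is in Appendix B.1. By this lemma, a filter either suppresses far pairs as fast as the kernel decays ($\chi\ge1$) or shrinks the buckets quickly ($\alpha\ge1$).

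**Remark 1 (On missed pairs).** To find nearly every level-$a$ pair whose column is retained, one needs $v^2\le c$. Our $v^2$ is at least $3c/2$ unless $\tau=1$, which makes the filter more selective. By Lemma 1(d), the misses inflate the variance only through pairs of columns that are close to each other. Their total contribution is controlled by the norm of the kernel matrix.

## 4 A sparse estimator of the kernel matrix

Let $\mathcal X$ (rows) and $\mathcal Y$ (columns) each consist of at most $n$ points with $O(p)$ nonzero coordinates per point. Given $1\le\Lambda\le n$, set

$$D=\frac{2n}\Lambda,\quad J=\Big\lceil \frac{9M^2}{\xi^2}\Big\rceil,\quad B=\Big\lceil\frac{2C_1(J+1)}\eta\Big\rceil,\quad D_1=D^{1/B},\quad P=\lceil D_1^{2C_1}\rceil .$$

The numbers $\xi$, $J$ and $B$ depend only on $\eta$.

**Algorithm 1: Sparse kernel estimator.**

For each level $a$, grow a tree of nodes $(S,T,\mathbf o)$ with $S\subseteq\mathcal X$ and $T\subseteq\mathcal Y$. The root has depth $0$, center $\mathbf 0$, all rows, and each column independently with probability $1/\Lambda$. Drop nodes with $S$ or $T$ empty. Process each node of depth less than $B$ as follows.

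1. **Slice.** Round each $\|\boldsymbol\phi_k\|^2+\eta$ up to a multiple of $\xi$. Split $S\times T$ into blocks $S'\times T'$ according to the rounded values $R_1^2,R_2^2$. Discard inadmissible blocks.
2. **Peel.** In each block, draw $P$ independent uniform rows $i\in S'$. For each drawn row and each sign, remove the remaining columns with $\pm\langle\boldsymbol\phi_i,\boldsymbol\phi_j\rangle>\xi$. Together with $S'$, they form a child of the same depth with center $\mathbf o\pm\xi\boldsymbol\phi_i/\|\boldsymbol\phi_i\|^2$.
3. **Filter.** Filter what remains of each block. Each bucket becomes a child with center $\mathbf o$ and depth larger by one.

The nodes of depth $B$ are the *leaves*. The *weight* of a pair $(i,j)$ in a node is $\Lambda\prod\mu_{ij}^{-1}$, where the product runs over the filter steps leading to that node. It is computable from (5). For $(i,j)$ of level $a$, let $Z_{ij}$ be $K_{ij}$ times the total weight of $(i,j)$ in the leaves of tree $a$.

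For the pairs with $d_{ij}>1$, sample each column independently with probability $1/(\Lambda D)$. Set $Z_{ij}=\Lambda DK_{ij}$ in sampled columns and $Z_{ij}=0$ in the others. Return $\mathbf Z$.

**Proposition 1.** *Suppose (2) holds on $\mathcal X\cup\mathcal Y$ and the entries of $\mathbf K_{\mathcal{XY}}$ sum to at most $n\Lambda$. Then Algorithm 1 takes expected time $C_\eta n(p+N)D^{c+C\eta}$, up to logarithmic factors, and $\mathbb E\mathbf Z=\mathbf K_{\mathcal{XY}}$. For every row $i$ and every vector $\mathbf v$,*

$$\mathbb E(\mathbf Z\mathbf v)_i^2\le C_\eta D^{C\eta}\Big[(\mathbf K_{\mathcal{XY}}|\mathbf v|)_i^2+(\Lambda+\|\mathbf K_{\mathcal{YY}}\|)\sum_jK_{ij}v_j^2\Big]. \tag{6}$$

The proof is in Appendix B.2. Summing (6) over $i$ introduces column sums, which can be much larger than $\|\mathbf K\|$. We reduce them by splitting points.

**Theorem 1 (Sparse approximation).** *Let $\mathbf K$ be the Gaussian kernel matrix of $n$ points in $\mathbb R^p$, and let $\|\mathbf K\|\le\Lambda\le n$. After a preprocessing step that succeeds with probability at least $1-\delta$, one can draw, for any $\zeta\in(0,1)$, independent sparse matrices $\hat{\mathbf K}$ with*

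$$\mathbb E\hat{\mathbf K}=\mathbf K,\qquad \mathbb E\|(\hat{\mathbf K}-\mathbf K)\mathbf v\|^2\le\zeta^2\Lambda^2\|\mathbf v\|^2\quad\text{for every }\mathbf v .$$

*The preprocessing and each draw take expected time $\tilde O(np\,(n/\Lambda)^{1/19}\zeta^{-2})$. They use $O(\log(n/\delta))$ random Fourier features.*

*Proof.* Let $\mathbf s=\mathbf K\mathbf 1$, so that $\|\mathbf s\|\le\Lambda\sqrt n$ and $\mathbf 1^{\mathsf T}\mathbf s\le n\Lambda$. Apply Proposition 1 with the data as both rows and columns. It gives $\mathbb E(\mathbf Z\mathbf 1)_i^2\le C_\eta D^{C\eta}(s_i+\Lambda)^2$. Medians of means of $C_\eta D^{C\eta}\log(n/\delta)$ draws then give, with probability at least $1-\delta/3$, numbers $\hat s_i\ge0$ with $|\hat s_i-s_i|\le(s_i+\Lambda)/2$ for all $i$.

Put $n_j=\lceil(2\hat s_j/\Lambda+1)^2\rceil$. Then

$$\frac{s_j}{\sqrt{n_j}}\le\Lambda,\qquad \sum_jn_j\le n+\sum_j(3s_j/\Lambda+2)^2\le26n .$$

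We abort if the sum exceeds $26n$.

Keep the data as rows. Replace column $j$ by $n_j$ copies, each displaced by $\sigma\sqrt{\log n_j}$ along a new coordinate of its own. Let $\mathbf V$ be the isometry that maps $\mathbf e_j$ to $n_j^{-1/2}$ times the indicator of these copies. For the new column set $\mathcal Y$,

$$\mathbf K_{\mathcal{XY}}=\mathbf K\mathbf V^{\mathsf T},\qquad\mathbf K_{\mathcal{YY}}=\mathbf V\mathbf K\mathbf V^{\mathsf T}+\operatorname{diag}(1-1/n_j).$$

Thus $\|\mathbf K_{\mathcal{XY}}\|\le\Lambda$ and $\|\mathbf K_{\mathcal{YY}}\|\le2\Lambda$. Every column of $\mathbf K_{\mathcal{XY}}$ sums to at most $\Lambda$.

Apply Proposition 1 with $26n$ in place of $n$ and with fresh Fourier features. Then $\mathbb E\mathbf{ZV}=\mathbf K$, and summing (6) over the rows gives

$$\mathbb E\|\mathbf{ZVv}\|^2\le C_\eta D^{C\eta}\Lambda^2\|\mathbf v\|^2.$$

Let $\hat{\mathbf K}$ be the average of $C_\eta D^{C\eta}\zeta^{-2}$ independent copies of $\mathbf{ZV}$. Fix $\eta$ to be an absolute constant with $c+2C\eta\le1/19$.

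These time bounds are conditional on successful preprocessing. Algorithm 1 always runs in polynomial time, so replacing $\delta$ by $\delta/n^{C}$ makes them unconditional. ∎

## 5 A hashed feature-based TCA scheme

**Assumption 1.** *We are given $\Lambda\le n$ and $\kappa\ge1$ such that $\|\mathbf K\|\le\Lambda$ and $\nu:=(\gamma+\mathbf y^{\mathsf T}\mathbf K\mathbf y)/\|\mathbf y\|^2\ge\Lambda/\kappa$.*

**Assumption 2.** *$\lambda_i-\lambda_{i+1}\ge\Lambda/\kappa$ for $1\le i\le m$.*

Since $\nu\ge\lambda_{\min}(\mathbf K)$, Assumption 1 of [1] implies ours, for every $\gamma$, with constant $\Lambda$ and $\kappa$. Assumption 2 is the gap condition used in the proofs of [1, 2]. It implies $m\le\kappa$.

**Algorithm 2: Hashed feature-based TCA (HF-TCA).** Every product with $\mathbf K$ uses fresh draws from Theorem 1.

1. Estimate the rank-one term in (1).
2. For $i=1,\dots,m$, run the power method on the orthogonal complement of $\mathbf 1,\hat{\mathbf u}_1,\dots,\hat{\mathbf u}_{i-1}$. Let $\hat{\mathbf u}_i$ be the normalized iterate with the largest estimated Rayleigh quotient, and let $\hat\lambda_i$ be that estimate.
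3. Refine each $\hat{\mathbf u}_i$ by power iteration with $\mathbf I-(\mathbf A-\hat\lambda_i\mathbf I)^2/(4\Lambda^2)$. Return the normalized results as the columns of $\mathbf F\in\mathbb R^{n\times m}$.

**Theorem 2 (Performance guarantee for HF-TCA).** *Let Assumption 1 hold, let $m<n$, and let $\theta,\varepsilon,\delta\in(0,1)$.*

*(i) Steps 1 and 2 take expected time $\tilde O\big(np\,(n/\Lambda)^{1/19}(m\kappa/\theta)^{C}\big)$. With probability at least $1-\delta$, they return centered orthonormal vectors with $\hat{\mathbf u}_i^{\mathsf T}\mathbf A\hat{\mathbf u}_i\ge\lambda_i-\theta\Lambda$ for all $i\le m$.*

*(ii) If Assumption 2 also holds, HF-TCA takes expected time*

$$\tilde O\big(np\,(n/\Lambda)^{1/19}\,\kappa^{C}\varepsilon^{-2}\big).$$

*With probability at least $1-\delta$, and up to column signs, its output satisfies*

$$\|\mathbf F-\mathbf{HKW}\|_F\le\varepsilon .$$

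In the setting of [1], the time in (ii) is $\tilde O(p\,n^{20/19}\varepsilon^{-2})$. The feature count printed in [1] has the factor $1/(\delta\varepsilon)$, but the square-root bound it relies on yields $1/(\delta\varepsilon)^2$. The later version [2] also has $\varepsilon^{-2}$.

*Proof of Theorem 2.* **Reliable products.** Fix a unit vector $\mathbf v$. By Markov's inequality, a draw with $\zeta=\theta/6$ gives $\mathbf{Kv}$ within $\theta\Lambda/3$ with probability at least $3/4$. Among $O(\log(1/\delta'))$ such estimates, select one that is within $2\theta\Lambda/3$ of a majority. Its error is at most $\theta\Lambda$ with probability at least $1-\delta'$. We take $\delta'$ small enough for a union bound over all uses below.

Let $\bar{\mathbf y}=\mathbf y/\|\mathbf y\|$. Compute $\mathbf w$ with $\|\mathbf w-\mathbf K\bar{\mathbf y}\|\le\theta'\Lambda$, where $\theta'=\theta/(8\kappa^2)$. Set $\hat\nu=\gamma/\|\mathbf y\|^2+\bar{\mathbf y}^{\mathsf T}\mathbf w$. Then $\hat\nu\ge\nu/2$, and

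$$\Big\|\frac{\mathbf w\mathbf w^{\mathsf T}}{\hat\nu}-\frac{\mathbf K\bar{\mathbf y}\bar{\mathbf y}^{\mathsf T}\mathbf K}\nu\Big\|\le\frac{3\theta'\Lambda^2}{\hat\nu}+\frac{\theta'\Lambda^3}{\nu\hat\nu}\le\theta\Lambda .$$

So $\tilde{\mathbf A}=\mathbf H(\mathbf K-\mathbf w\mathbf w^{\mathsf T}/\hat\nu)\mathbf H$ is within $\theta\Lambda$ of $\mathbf A$. In particular, a product with $\mathbf A$ with error $2\theta\Lambda$ costs $\tilde O(np(n/\Lambda)^{1/19}\kappa^4\theta^{-2})$.

**Part (i).** We may assume $\theta\le1/4$. Compress $\mathbf I+\tilde{\mathbf A}/\Lambda$ to the subspace used in the $i$th round of Step 2. Its spectrum lies in $[1/2,3]$. By the Courant–Fischer theorem on $\mathbf 1^\perp$, its top eigenvalue is at least $1+\lambda_i/\Lambda-\theta$. Theorem 1 supplies unbiased estimators of this matrix.

Run the iteration of Lemma 3 (Appendix A) $O(\log(m/\delta))$ times. Estimate the Rayleigh quotient of every iterate within $\theta$, and keep the best. Its quotient is within $6\theta$ of the top eigenvalue, so $\hat{\mathbf u}_i^{\mathsf T}\mathbf A\hat{\mathbf u}_i\ge\lambda_i-8\theta\Lambda$. Replacing $\theta$ by $\theta/8$ proves (i).

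**Part (ii).** Apply (i) with $\theta=1/(800\kappa^4)$. Let $\mathbf P_j$ and $\hat{\mathbf P}_j$ project onto the first $j$ exact and computed vectors. Then

$$j\theta\Lambda\ge\operatorname{tr}\mathbf A(\mathbf P_j-\hat{\mathbf P}_j)\ge(\lambda_j-\lambda_{j+1})(j-\operatorname{tr}\mathbf P_j\hat{\mathbf P}_j)\ge\frac{\Lambda}{2\kappa}\|\mathbf P_j-\hat{\mathbf P}_j\|_F^2 .$$

Taking $j=i-1$ and $j=i$, and using $m\le\kappa$, gives $\sin\angle(\hat{\mathbf u}_i,\mathbf u_i)\le1/(10\kappa)$. The estimated Rayleigh quotient for $\mathbf A$ therefore satisfies $|\hat\lambda_i-\lambda_i|\le\Lambda/(4\kappa)$.

Put $\omega=1/(64\kappa^2)$ and $\varepsilon'=\varepsilon/\sqrt m$. The matrix in Step 3 has an eigenvalue at least $1-\omega$ on $\mathbf u_i$. Its other eigenvalues lie in $[0,1-9\omega]$. Apply it to unit vectors with error at most $\omega\varepsilon'$, using two reliable products with $\mathbf A$. If $t\le1$ is the tangent of the current angle to $\pm\mathbf u_i$, the next tangent is at most

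$$\frac{(1-9\omega)t+\sqrt2\,\omega\varepsilon'}{1-\omega-\sqrt2\,\omega}\le(1-4\omega)\max(t,\varepsilon').$$

This is the usual noisy power estimate [15]. After $O(\kappa^2\log(2/\varepsilon'))$ steps, each column is within $\varepsilon'$ of $\pm\mathbf u_i$. Summing the squared errors and the costs proves (ii). ∎

**Remark 2 (Vanilla TCA).** Vanilla TCA replaces $\mathbf K$ by $\mathbf K^2$ in (1); see [1, Lemma 1]. The product of two independent draws from Theorem 1 is unbiased for $\mathbf K^2$, with mean squared error at most $3\zeta^2\Lambda^4\|\mathbf v\|^2$. So Theorem 2 holds for vanilla TCA with the same time bounds. In the inequalities of Assumptions 1 and 2 and in the error in (i), $\mathbf K$ and $\Lambda$ are replaced by their squares, while the condition $\Lambda\le n$ is kept.

**Remark 3 (Kernel PCA and the choice of $\Lambda$).** Omitting the rank-one term gives the same guarantees for kernel PCA, with no condition on $\nu$. Omitting $\mathbf H$ as well, part (i) estimates $\|\mathbf K\|$ within $\Lambda/8$. Start from $\Lambda=n$ and halve $\Lambda$ while the estimate is at most $3\Lambda/8$. This ends with $\|\mathbf K\|\le\Lambda\le4\|\mathbf K\|$, so $n/\Lambda\le\dim(\mathbf K)$. Hence, for any data, a unit vector with $\mathbf u^{\mathsf T}\mathbf K\mathbf u\ge(1-\varepsilon)\|\mathbf K\|$ can be found in time $\tilde O(p\,n^{20/19}\varepsilon^{-C})$. This improves the power of $n$ in [7, 8], though not the power of $1/\varepsilon$ in [8].

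## 6 Concluding remarks

HF-TCA attains the guarantee of RF-TCA with polynomially less work. Unlike RF-TCA, it uses data-dependent hashing and exact kernel entries, and it returns features only for the $n$ given points. Its constants are very large, so the result is asymptotic and we report no experiments. We do not claim that $1/19$ is optimal.

## References

[1] Z. Feng, Y. Wang, J. Li, R. C. Qiu, Z. Liao. Revisiting and accelerating transfer component analysis. Preprint.

[2] Z. Feng, Y. Wang, J. Li, F. Yang, J. Lou, T. Mi, R. C. Qiu, Z. Liao. Robust and communication-efficient federated domain adaptation via random features. arXiv:2311.04686.

[3] S. J. Pan, I. W. Tsang, J. T. Kwok, Q. Yang. Domain adaptation via transfer component analysis. *IEEE Trans. Neural Networks*, 2011.

[4] A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

[5] M. Charikar, P. Siminelakis. Hashing-based-estimators for kernel density in high dimensions. *FOCS*, 2017.

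[6] M. Charikar, M. Kapralov, N. Nouri, P. Siminelakis. Kernel density estimation through density constrained near neighbor search. *FOCS*, 2020.

[7] A. Backurs, P. Indyk, C. Musco, T. Wagner. Faster kernel matrix algebra via density estimation. *ICML*, 2021.

[8] R. Shah, S. Silwal, H. Xu. Even faster kernel matrix linear algebra via density estimation. arXiv:2510.02540.

[9] P. Indyk, M. Kapralov, K. Sheth, T. Wagner. Improved algorithms for kernel matrix-vector multiplication under sparsity assumptions. *ICLR*, 2025.

[10] A. Andoni, I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. *STOC*, 2015.

[11] A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. *SODA*, 2017.

[12] T. Christiani. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. *SODA*, 2017.

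[13] D. Lopez-Paz, S. Sra, A. Smola, Z. Ghahramani, B. Schölkopf. Randomized nonlinear component analysis. *ICML*, 2014.

[14] B. Sriperumbudur, N. Sterge. Approximate kernel PCA using random features: computational vs. statistical trade-off. arXiv:1706.06296.

[15] M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. *NIPS*, 2014.

[16] Faster kernel density estimation via hashing based time-space tradeoffs. Manuscript, 2025 (cited from memory).

[17] T. Wagner. New bounds for kernel sums via fast spherical embeddings. arXiv:2605.01263.

## A Useful lemmas

As in [8], we track the growth of the norm along a power iteration. Independence of the estimators replaces the non-negativity used there.

**Lemma 3.** *Let $\mathbf M$ be symmetric, of dimension at most $n$, with spectrum in $[1/2,3]$ and top eigenvalue $\lambda$. Let $0<\theta\le1/4$ and $L=\lceil3\log(100\sqrt n)/\theta\rceil$. Let $\mathbf M_1,\dots,\mathbf M_L$ be independent with mean $\mathbf M$, and suppose that for every $\mathbf v$,*

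$$\mathbb E\|(\mathbf M_k-\mathbf M)\mathbf v\|^2\le\zeta^2\|\mathbf v\|^2,\qquad \zeta^2=\theta^2/(100L).$$

*Set $\mathbf v_k=\mathbf M_k\mathbf v_{k-1}$, starting from an independent standard Gaussian vector $\mathbf v_0$. With probability at least $1/2$, some $\mathbf v_k$ has Rayleigh quotient at least $\lambda-4\theta$.*

*Proof.* Let $\mathbf\Pi=\mathbf M_L\cdots\mathbf M_1$, and let $\mathbf u$ be a top unit eigenvector. By independence, $\mathbb E\mathbf{\Pi u}=\lambda^L\mathbf u$ and

$$\mathbb E\|\mathbf{\Pi u}-\lambda^L\mathbf u\|^2\le(\lambda^2+\zeta^2)^L-\lambda^{2L}\le\lambda^{2L}/100 .$$

The following events thus fail with probabilities at most $0.04$, $0.08$, $0.04$ and $0.01$, respectively:

- $\|\mathbf\Pi\|\ge\lambda^L/2$;
- $\|\mathbf\Pi\mathbf v_0\|\ge\|\mathbf\Pi\|/10$;
- $\|\mathbf v_0\|\le5\sqrt n$;
- $\|\mathbf v_k-\mathbf M\mathbf v_{k-1}\|\le\theta\|\mathbf v_{k-1}\|$ for all $k$.

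When all four hold, some step has $\|\mathbf v_k\|/\|\mathbf v_{k-1}\|\ge\lambda(100\sqrt n)^{-1/L}\ge\lambda-\theta$. For $\mathbf v=\mathbf v_{k-1}/\|\mathbf v_{k-1}\|$, it follows that

$$\mathbf v^{\mathsf T}\mathbf M\mathbf v\ge\|\mathbf{Mv}\|^2/\lambda\ge(\lambda-2\theta)^2/\lambda\ge\lambda-4\theta.\qquad∎$$

## B Proofs

### B.1 Proof of Lemma 2

**Case 1: $v=G/(2u)$.** Here $\tau=1$, so we may assume $\alpha<1$. Since $\alpha\ge u/\bar b$, we have $u^2<1-b^2$. By (3),

$$\frac G{2u\bar b}\le\frac u{\bar b}\cdot\frac{1+b}2\Big(1-\frac c{u^2}\Big)\le\frac\alpha2\Big(1+b-\frac c{1-b}\Big)\le(1-\sqrt c)\,\alpha .$$

Hence $\chi-1\ge0.29/\alpha\ge\frac23(1-\alpha^2)$, because $\alpha(1-\alpha^2)<0.385$.

**Case 2: $z>0$ and $v=\sqrt c\,q$, where $q=\sqrt{1+1/(2z)}$.** By the AM–GM inequality, $\alpha^{-4/3}+\frac23\alpha^2\ge\frac53$. So it suffices to prove $\chi\alpha^{4/3}\ge1$. With $t=u/\sqrt c>1$, (3) gives

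$$\chi\alpha^{4/3}\ge\frac{2(q+\bar b)}{(t-1/t)\hat g}\cdot\frac{c^{2/3}(t+bq)^{4/3}}{\bar b^{4/3}} .$$

Two more uses of AM–GM give

$$t-1/t\le1.09t-0.6\le1.09(t-0.55),\qquad(t+bq)^{4/3}\ge\tfrac43(t-0.55)(4bq+2.2)^{1/3}.$$

Next we claim that $(4bq+2.2)/\bar b\ge(1.3+0.88b)^3$. Use $q\ge\sqrt{3/2}$, $\bar b\le1-b^2/2$ and $b^3\ge0.8b^2-0.16b$ to get

$$\begin{aligned}4bq+2.2-\bar b(1.3+0.88b)^3&\ge b(0.436-1.922b+1.549b^2+1.51b^3)\\&\ge b(0.436-2.164b+2.757b^2).\end{aligned}$$

The last quadratic has negative discriminant, which proves the claim. Since $c^{2/3}\ge0.1402$, we have $8c^{2/3}/3.27\ge1/2.92$. It therefore remains to show that

$$(1.3+0.88b)(1+q/\bar b)\ge2.92\,\hat g. \tag{7}$$

*Suppose $b\ge0.65$.* Use $\hat g\le1+b$ and $q\ge1.224$. The left side of (7), divided by $1+b$, is at least $1.127\cdot2.61$ on $[0.65,0.7]$ and at least $1.09\cdot2.71$ on $[0.7,1)$. Both numbers exceed $2.92$.

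*Suppose $b\le0.65$.* The function $q$ is convex in $z$, and its tangent at $z=9/14$ gives $q\ge1.625-0.454z$. Take any $0\le A\le(1.3+0.88b)/\bar b$. Applying Cauchy–Schwarz to the unit vector $(z,\sqrt{1-z^2})$ shows that (7) follows from

$$1.3-2.04b+1.625A\ge\sqrt{2.92^2+5.84\,b\,(0.454A)+(0.454A)^2}. \tag{8}$$

On $[0,0.15]$, take $A=1.3$. The left side of (8) exceeds $3.10$, and the right side is below $3.07$.

On $[0.15,0.65]$, take $A=0.98+2b$. This choice is allowed because

$$1.3+0.88b-A(1-b^2/2)=0.32-1.12b+0.49b^2+b^3\ge0.32-1.37b+1.49b^2>0.$$

The left side of (8) is then positive. The difference of the squares of the two sides is at least $-0.358+3.593b-4.664b^2$. This concave function is positive at $0.15$ and at $0.65$, hence on the whole interval. ∎

### B.2 Proof of Proposition 1

Here $\lesssim$ hides a factor $C_\eta D^{C\eta}$. Over $B$ filter steps, the factors $C_\eta D_1^{3\eta}$ of Lemma 1 multiply to such a factor. There are $1/\xi$ levels, so by Cauchy–Schwarz we may treat each level separately. For a fixed row $i$, let $f_j=K_{ij}|v_j|$ if $(i,j)$ is among the pairs being treated, and $f_j=0$ otherwise.

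For the pairs with $d_{ij}>1$, the estimator is unbiased and samples $O(1)$ columns in expectation. Its second moment is at most $(\sum_jf_j)^2+\Lambda D\|\mathbf f\|^2$. By (2), $DK_{ij}\le D^{2\eta}$ for these pairs, so (6) follows. From now on, fix a level $a$.

**Length of paths.** A peel step decreases $\|\boldsymbol\phi_j\|^2$ by at least $\xi^2/\|\boldsymbol\phi_i\|^2$ for each column it moves. So every node has $\|\boldsymbol\phi_j\|\le\sqrt M$ for its columns, and hence $\|\boldsymbol\phi_i\|\le3\sqrt M$ for its rows. Each decrease is then at least $\xi^2/(9M)$, so a path contains at most $J$ peel steps.

**Mean.** A block containing a pair of level $a$ is admissible, by (4) and $\mathbf\Gamma\succeq\eta\mathbf I$. Slicing and peeling therefore send such a pair to exactly one place. Filtering preserves its expected total weight, which is $1$ at the root. Hence $\mathbb EZ_{ij}=K_{ij}$.

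**Second moment.** Let $(i,j)$ and $(i,j')$ have level $a$, and let $V,V'$ be their total weights in the leaves. If blocks are processed one at a time, the two total weights evolve as martingales. They change only at filter steps.

The buckets of a filter step are independent. So the conditional covariance of the two increments is at most the expected sum, over buckets containing both pairs, of the product of their weights. Each filter step multiplies the expected sum of such products by $\mu_{ijj'}/(\mu_{ij}\mu_{ij'})$ if $j\ne j'$, and by $1/\mu_{ij}$ if $j=j'$. Slicing and peeling cannot increase it. At the root, the expected product is $1$ if $j\ne j'$ and $\Lambda$ if $j=j'$.

Summing over the $B$ depths and applying Lemma 1(d) and (2), we obtain

$$\mathbb EV^2\lesssim\Lambda D^a,\qquad\mathbb EVV'\lesssim D^{(a-d_{jj'})_+}\lesssim1+D^aK_{jj'}\quad(j\ne j').$$

The second moment for this level is therefore

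$$\lesssim\Big(\sum_jf_j\Big)^2+D^a\,\mathbf f^{\mathsf T}\mathbf K_{\mathcal{YY}}\mathbf f+\Lambda D^a\|\mathbf f\|^2 .$$

Now $\mathbf f^{\mathsf T}\mathbf K_{\mathcal{YY}}\mathbf f\le\|\mathbf K_{\mathcal{YY}}\|\|\mathbf f\|^2$, and $D^aK_{ij}\le D^{3\eta}$ at level $a$. This proves (6).

**Cost of inner nodes.** Processing a node costs $C_\eta PN(|S|+|T|)$, since $F\le2P$. The expected number of copies of a point grows by a factor at most $C_\eta P$ at a peel step. By Lemma 1(a), it grows by at most $C_\eta D_1^{c+3\eta}$ at a filter step. The choice of $B$ gives $P^{J+1}\le C_\eta D^\eta$. The total expected cost is therefore $\lesssim NnD^c$.

**Cost of leaves.** Each pair in a leaf costs $C_\eta(p+N)$. It remains to show that the leaves contain $\lesssim nD^c$ pairs in expectation.

The *type* of a node records, for each step on its path, the radii and whether the step was a peel or a filter. There are at most $C_\eta$ types, so fix one type of leaf. It determines the parameters $b_l,\alpha_l,\chi_l$ of the $l$th filter step.

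Put $A_l=\alpha_l^2$ if $b_l\ge0$, and $A_l=3$ otherwise. Then $u^2\le A_l\le C_1$. Moreover, $\chi_l+\frac23A_l\ge\frac53$, by Lemma 2 when $b_l\ge0$ and trivially otherwise. So at least one of the averages $\bar\chi$ and $\bar A$ over $l=1,\dots,B$ is at least $1$. In both cases we use the following consequence of (2):

$$\sum_{i,j}D^{-d_{ij}}\le D^\eta\sum_{i,j}(K_{ij}+D^{-2})\le2n\Lambda D^\eta . \tag{9}$$

*Suppose $\bar\chi\ge1$.* Apply Lemma 1(b) at each filter step. Use the bound $\chi e-c$ when $e\ge0$, and the bound $\tau e\ge e$ when $e<0$. A pair then lies in $\lesssim\Lambda^{-1}D^{c-d_{ij}}$ leaves of this type in expectation. By (9), the total is $\lesssim nD^c$.

*Suppose $\bar A\ge1$.* Consider the nodes that follow this type through its $l$th filter step. Let $Q_l$ be the expected number of pairs in them, multiplied by $D_1^{-a(B-l)}$. At the root, $Q_0\le nD^{1-a}$. Call a pair in a block *correlated* if $|\langle\boldsymbol\phi_i,\boldsymbol\phi_j\rangle|>\xi$. There are three contributions to $Q_l$.

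- **Correlated pairs.** A column correlated with a fraction $\pi$ of $S'$ survives peeling with probability $(1-\pi)^P$. Since $\pi(1-\pi)^P\le1/P$, at most $|S'||T'|/P$ correlated pairs remain in expectation. Each enters at most $F$ buckets. They contribute at most $(D_1^aF/P)Q_{l-1}\le2D_1^{u^2-A_l}Q_{l-1}$.
- **Uncorrelated pairs, when $b_l\ge0$.** By Lemma 1(c), they contribute at most $C_\eta D_1^{u^2-A_l+3\eta}Q_{l-1}$.
- **Uncorrelated pairs, when $b_l<0$.** By (4), these have $d_{ij}\le a+\xi$. For any such pair, Lemma 1(b) and $\tau\le1$ bound the factor at each of the first $l$ filter steps by $C_\eta D_1^{-d_{ij}+4\eta}$. The same bound holds for each of the $B-l$ factors $D_1^{-a}$. By (9), these pairs contribute $\lesssim n$.

Thus

$$Q_l\le C_\eta D_1^{u^2-A_l+3\eta}Q_{l-1}+C_\eta nD^{C\eta}.$$

Since $A_l\ge u^2$ for every $l$, iterating gives

$$Q_B\lesssim nD^{1-a+u^2-\bar A}+n\lesssim nD^c .$$

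As $Q_B$ is the expected number of pairs in leaves of this type, the proof is complete. ∎
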